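# The Bounded Delay Condition Can Make Asynchronous ADMM Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous ADMM lets the master proceed once $S$ of its $N$ workers have reported. As a safeguard, the master also waits for any worker that would otherwise miss $\tau$ consecutive iterations. Zhang & Kwok (2014) state an $O(N\tau/(TS))$ bound on the expected error after $T$ iterations. In this paper, we show that the safeguard can itself cause divergence, even when computing times are independent and identically distributed. With exponential times and no safeguard, the expected error tends to zero on every convex problem with a saddle point. With the safeguard, it grows exponentially along a subsequence on a scalar, strongly convex quadratic problem. This holds for $S=\lceil\alpha N\rceil$ with any $\alpha\in(0,1)$, every large enough $\tau$, and $N$ large enough in terms of $\tau$. Hence, for such workers, no constant repairs the bound. For a different law of computing times, we give a constrained three-worker problem on which the algorithm, with $S=1$, converges almost surely for $\tau=1$ and $\tau=\infty$ but diverges almost surely for $\tau=2$.

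## 1. Introduction

Large learning problems are commonly split across machines. If worker $i$ holds a convex loss $f_i$, training becomes the consensus problem

$$\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N f_i(x_i)\ :\ x_i=z,\quad i=1,\dots,N. \tag{1}$$

The alternating direction method of multipliers (ADMM) solves (1) with one master and $N$ workers (Boyd et al., 2011), but each iteration lasts as long as its slowest worker.

The async-ADMM algorithm of Zhang & Kwok (2014) replaces full synchronization by two conditions. The *partial barrier* requires only $S$ fresh updates per iteration. The *bounded delay* condition requires every worker to be served at least once in any $\tau$ consecutive iterations. Assuming that all workers are equally likely to arrive at each iteration, their Theorem 4.2 states that

$$\mathbb E\Big[\sum_i f_i(\bar x_i)-f_i(x^*)+\langle\lambda_i^*,\bar x_i-\bar z\rangle\Big]\le \frac{N\tau}{2TS}\,D_0 . \tag{2}$$

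Here, bars denote averages of the iterates produced in $T$ master iterations, $(x^*,\{\lambda_i^*\})$ is a saddle point, and $\beta$ is the penalty. With zero initialization, $D_0=\sum_i(\beta\|x^*\|^2+\|\lambda_i^*\|^2/\beta)$.

This bound suggests that a smaller $\tau$ costs waiting time and buys a better guarantee. We ask what the correct dependence on $\tau$ is when the workers are independent and statistically identical. It turns out that the guarantee can be lost altogether at intermediate values of $\tau$.

(i) With exponential computing times, both $\tau=1$ and $\tau=\infty$ give convergence on every convex problem with a saddle point. Yet for suitable $N$, $S$ and finite $\tau$, the left side of (2) is exponentially large for infinitely many $T$.

(ii) With three workers whose jobs are occasionally late, setting $\tau=2$ can turn almost sure convergence into almost sure divergence.

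Section 2 discusses earlier work, and Section 3 specifies the model. The results are in Section 4, with proofs in the appendices.

## 2. Related Work

### 2.1. ADMM with Bounded Delay

The bound (2) continues to be quoted as the guarantee for async-ADMM (Yang et al., 2022; Wu et al., 2023). The closest study is by Chang et al. (2016a;b), who use the same two conditions with a different dual update. They prove convergence for smooth losses under all admissible arrival sequences, provided that the penalty and an added proximal weight are large. They also show that a small change to their updates can destroy convergence on convex problems. In these works, the delay bound is a hypothesis that helps the analysis. Here, the updates and the workers stay fixed, and divergence comes from enforcing that hypothesis. We know of no earlier result of this kind.

### 2.2. Randomized ADMM and Counterexamples

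Iutzeler et al. (2013) and Wei & Ozdaglar (2013) prove convergence when randomly activated workers use current information. Peng et al. (2016) and Wu et al. (2023) allow stale information, but assume that the updated block is independent of the delay. A master that waits for an overdue worker creates exactly such a dependence. The counterexample of Chen et al. (2016) concerns sequential three-block ADMM, and involves no delays.

Our constructions borrow several classical ideas. The instability is parametric resonance (Landau & Lifshitz, 1976, §27). Max-stability of the Gumbel law is used as in Brunet & Derrida (2004). Growth under a uniformly random rotation is the simplest case of the formula of Herman and of Avila & Bochi (2002).

## 3. Asynchronous Consensus ADMM with Independent Workers

### 3.1. Master and Worker Clocks

A *job* is one local update, including its communication. All workers start a job at time zero, which we call iteration $0$. Iteration $k\ge1$ takes place as soon as at least $S$ workers have finished, including every worker that missed the previous $\tau-1$ iterations. The master instantly serves the set $\Phi_k$ of all finished workers, and these start new jobs. An iteration is *full* if it serves everyone. Thus, $\tau=1$ is synchronous ADMM, and $\tau=\infty$ removes the bounded delay condition.

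### 3.2. Updates by the Master and Workers

Worker $i$ computes $x_i=\mathrm{prox}_{f_i/\beta}(z-\lambda_i/\beta)$ from the last $z$ it received. The master averages the latest values of $x_i+\lambda_i/\beta$. A served worker then adds $\beta(x_i-z)$ to $\lambda_i$, using the new $z$.

Let $u_i$ be the value of $x_i+\lambda_i/\beta$ stored at the master, and $v_i$ the value being computed. One iteration takes the Douglas–Rachford form noted by Wu et al. (2023):

$$u_i\leftarrow v_i\ \ (i\in\Phi_k),\qquad z\leftarrow\frac1N\sum_i u_i,$$

$$x_i\leftarrow\mathrm{prox}_{f_i/\beta}(2z-u_i),\qquad v_i\leftarrow u_i+x_i-z\ \ (i\in\Phi_k).$$

Iteration $0$ is a full iteration with all $u_i=0$. For quadratic losses, the deviations from the fixed point $u_i^*=x^*+\lambda_i^*/\beta$ obey

$$v_i\leftarrow u_i-z+P_i(2z-u_i), \tag{3}$$

where $0\preceq P_i\preceq I$ is the linear part of the proximal map. In particular, the new deviation satisfies $\|v_i\|\le\|u_i\|+\|z\|$.

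## 4. Convergence Analysis

**Assumption 4.1** *The durations of all jobs are independent and have the same law.*

By symmetry, $\Pr(i\in\Phi_k)$ then does not depend on $i$, which is the assumption behind (2) as it is stated. For exponential durations, every busy worker is even equally likely to finish next, given the whole past. One could instead require $\Pr(i\in\Phi_k\mid\text{past})$ to be independent of $i$. Our examples do not satisfy that stronger requirement, which fails whenever the master must wait for one worker and may skip another.

Let $x_i^k$ be worker $i$'s latest iterate after iteration $k$, and define the nonnegative gap

$$\Delta_k=\sum_i f_i(x_i^k)-f_i(x^*)+\langle\lambda_i^*,x_i^k-x^*\rangle .$$

The following baseline is a supermartingale estimate of the usual kind. We include it to identify the cause of divergence.

**Proposition 4.2** *Let the $f_i$ be closed, proper and convex, and let (1) have a saddle point. If durations are exponential and $\tau\in\{1,\infty\}$, then for all $N\ge2$, $S$ and $\beta$,*

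$$\sum_{k\ge0}\mathbb E\,\Delta_k\le \frac NS D_0 .$$

Our main result is that a finite deadline can destroy this guarantee.

**Theorem 4.3** *Let durations be exponential, and fix $\alpha\in(0,1)$. There is $\tau_0(\alpha)$ such that the following holds for every $\tau\ge\tau_0(\alpha)$, every $N\ge N_0(\alpha,\tau)$, $S=\lceil\alpha N\rceil$ and every $\beta>0$. There are scalar, strongly convex quadratics $f_i$ with a common minimizer for which*

$$\limsup_{k\to\infty}\frac1k\log\mathbb E\,\Delta_k>0 .$$

The instance has two curvatures $\mu<L$ with $\beta=\sqrt{\mu L}$, which is the penalty that optimizes the synchronous rate bound (Giselsson & Boyd, 2017). The mechanism has three parts.

- The primal and dual errors form a weakly damped oscillator. The shape of its orbits depends on the fraction of workers served per iteration.
- The slowest job started at iteration $k$ holds up iteration $k+\tau$. Hence, the pattern of large and small batches tends to repeat with period $\tau$.
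- When this period is half that of the oscillator, the pattern amplifies the error. Some patterns persist with a probability that decays more slowly than the error grows.

**Corollary 4.4** *In the setting of Theorem 4.3, the left side of (2) exceeds $e^{\gamma T}$ for some $\gamma>0$ and infinitely many $T$. Thus, under Assumption 4.1, (2) fails even if $N\tau D_0/(2S)$ is replaced by an arbitrary finite constant depending on the problem and the parameters.*

The proof of Theorem 4.3 uses rare events, and its thresholds are very large and not explicit. It does not establish almost sure divergence. The next result does, for a small cluster and another law.

**Theorem 4.5** *Let $N=3$, $S=1$ and $\beta>0$. Let a job last $1$ with probability $1-\varepsilon$, and a time uniform on $(1,3)$ otherwise. For every small enough $\varepsilon>0$, there is a problem on $\mathbb R^2$, each $f_i$ being a strongly convex quadratic restricted to a line, such that almost surely*

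$$\limsup_{k\to\infty}\frac1k\log\|z^k-x^*\|\ \begin{cases}<0,&\tau=1\ \text{ or }\ 7\le\tau\le\infty,\\ >0,&\tau=2.\end{cases}$$

## 5. Conclusion

Waiting for overdue workers limits staleness, but it also introduces memory into the sequence of arrivals. We showed that this memory can make async-ADMM diverge on problems that it solves when it never waits for them. Our instances are chosen for the given penalty, so they do not exclude convergence on smooth problems under a large penalty. Whether exponential durations can also give almost sure divergence remains open.

## Appendix A. Proof of Proposition 4.2

In the appendices, $u_i,v_i,x_i,z$ denote deviations from the fixed point.

The case $\tau=1$ follows from the case $S=N$, so let $\tau=\infty$. By memorylessness, the $\Phi_k$ are independent uniform $S$-subsets. Put

$$p=\frac SN,\qquad \kappa=\frac{S(N-S)}{N(N-1)}\le p,\qquad d_i=v_i-u_i .$$

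Bars, var and cov denote empirical moments over the workers. A superscript $+$ marks the next iteration, and $\mathbb E$ is conditional on the present.

For a served worker, expanding squares gives

$$\|v_i^+\|^2+\|d_i^+\|^2+2\langle x_i^+,2z^+-v_i-x_i^+\rangle=\|v_i\|^2+2\langle z^+,z^+-v_i\rangle. \tag{4}$$

By the subgradient inequality, the first inner product is at least $1/\beta$ times worker $i$'s term in $\Delta^+$.

Let $\hat z=z+p\bar d$. The covariance formula for sampling without replacement gives $\mathbb E\|z^+\|^2=\|\hat z\|^2+\kappa\operatorname{var}d/N$, and

$$\mathbb E\sum_{i\in\Phi}2\langle z^+,z^+-v_i\rangle=-2(N-S)\langle\hat z,\hat z-z\rangle+2p\kappa\operatorname{var}d-2\kappa\operatorname{cov}(d,v). \tag{5}$$

We also have

$$2\langle\hat z,\hat z-z\rangle\ge\|\hat z\|^2-\|z\|^2,\qquad -2\operatorname{cov}(d,v)=\operatorname{var}u-\operatorname{var}v-\operatorname{var}d,$$

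$$\mathbb E\operatorname{var}u^+\le(1-p)\operatorname{var}u+p\operatorname{var}v+p(1-p)\|\bar d\|^2 .$$

Hence, with $B=(N-S)\|z\|^2+(\kappa/p)\operatorname{var}u$, the quantity (5) is at most $B-\mathbb EB^++\frac\kappa N\sum_i\|d_i\|^2$.

Define $V=\sum_i(\|v_i\|^2+\|d_i\|^2)+B+2\Delta/\beta$. The old terms $\|d_i\|^2$ of the served workers have expected sum $p\sum_i\|d_i\|^2$, which absorbs the last error term. Thus, $\mathbb EV^+\le V-2p\Delta/\beta$. Applying (4) to iteration $0$ gives $V_0\le2\sum_i\|u_i^*\|^2=2D_0/\beta$. Summing over $k$ completes the proof. ∎

## Appendix B. Proof of Theorem 4.3 and Corollary 4.4

Jobs have mean duration one. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $\alpha$. We choose a large integer $n$, then a large $\tau$, and finally a large $N$. Constants in $O_n(\cdot)$ may depend on $n$. Outside Lemma B.1, $o(1)$ refers to $\tau\to\infty$.

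The frequency $\omega\in[\pi/\tau,4/\tau]$ is fixed in (10). There are $\lfloor\omega^2N\rfloor$ *stiff* workers with $f_i(x)=\frac{\beta}{2\omega^2}(x+1)^2$. The others are *soft*, with $f_i(x)=\frac{\beta\omega^2}{2}(x+1)^2$. In (3), $P=\omega^2/(1+\omega^2)$ for stiff workers and $P=1/(1+\omega^2)$ for soft ones. Initially, every $u_i$ equals $1$.

### B.1. The Large-Cluster Limit

If a representative fraction $p$ of each type is served, the type averages evolve as

$$u\leftarrow u+p(v-u),\qquad z\leftarrow(1-\omega^2)u_{\rm soft}+\omega^2u_{\rm stiff},\qquad v\leftarrow v+p\big(P(2z-v)-z\big). \tag{6}$$

After a step with $p=1$, all averages are determined by $\xi=(u_{\rm soft},\omega u_{\rm stiff})$.

A *configuration* is a vector $y_0\le\dots\le y_{\tau-1}$, considered up to translation. It determines

$$r_0=0,\qquad r_k=(1-\alpha)e^{y_{k-1}-y_k},\qquad p_k=1-r_k\in[\alpha,1].$$

Let the $G_k$ be independent standard Gumbel variables, centered to have mean zero and drawn afresh at each step. Define a Markov chain by $y(0)=0$ and

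$$y_k'=\max\{y'_{k-1},\ y_k+\log p_k+G_k\},\qquad y'_{-1}=-\infty. \tag{7}$$

Period $t$ applies (6) with the fractions $p_1,\dots,p_{\tau-1},1$ given by $y(t)$. This multiplies $\xi$ by a $2\times2$ matrix $A(y(t))$.

**Lemma B.1** *Fix $\tau$, $\omega$ and $t$. Start from a full iteration with $\max_i|u_i|$ bounded and $\xi$ convergent as $N\to\infty$. Then the type averages over the next $(t+1)\tau$ iterations converge in law to those of (6)–(7). Jointly, the event that the last of these iterations is full converges to an event of conditional probability $(1-\alpha)^{\tau-1}e^{y_0(t)-y_{\tau-1}(t)}$, given $y(0),\dots,y(t)$.*

*Proof.* Give each worker a unit-rate Poisson process, and let each job end at that worker's next tick. If iteration $k$ occurs at time $W_k$, then $\Phi_k$ is the set of workers with a tick in $(W_{k-1},W_k]$. With probability tending to one, all the $W_k$ considered are below $\log^2N$.

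Take a fixed number of consecutive intervals in $[0,\log^2N]$, and classify workers by the intervals in which they tick. For bounded deterministic weights, the weighted frequency of each class differs from its expectation by $o_P(1)$, uniformly over the endpoints. Indeed, Hoeffding's inequality and a union bound prove this on a grid of mesh $1/\log N$. They also show that only an $o(1)$ fraction of workers tick in any one grid cell.

Workers of the same type and class undergo the same affine updates. Using type indicators and initial values as weights, we obtain (6) with $p=1-e^{-(W_k-W_{k-1})}$, up to $o_P(1)$. Likewise, the partial barrier is met at time $W_{k-1}+\ell+o_P(1)$, where $\ell=-\log(1-\alpha)$.

Let $F_k$ be the last finishing time among the jobs started at iteration $k$. Then

$$W_k=\max\{W_{k-1}+\ell+o_P(1),\,F_{k-\tau}\},$$

with the second term absent for $k<\tau$. Given the durations of all earlier jobs, $F_k-W_k$ is the maximum of $|\Phi_k|\ge\alpha N$ independent exponentials. Hence, the variables $F_k-W_k-\log|\Phi_k|$ converge jointly to independent Gumbel variables. Write $W_{j\tau+k}=j(\log N+\gamma_{\rm E})+k\ell+y_k(j)$, with $\gamma_{\rm E}$ Euler's constant. Induction gives (7), and the served fraction at multiples of $\tau$ tends to one.

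Finally, up to an event of vanishing probability, iteration $(t+1)\tau$ is full exactly when $F_{t\tau}$ is the largest of $F_{t\tau},\dots,F_{t\tau+\tau-1}$. In the limit, this has conditional probability $e^{y_0}/\sum_kp_ke^{k\ell+y_k}$. The denominator telescopes to $e^{(\tau-1)\ell+y_{\tau-1}}$. ∎

### B.2. One Period Is a Perturbed Rotation

Set $d_0=1$ and $d_k=r_k^2d_{k-1}+p_k$, so that $d_k\in[\frac12,1]$. Set $a_0=0$ and $a_k=r_k+p_kr_kd_{k-1}$. Then

$$\tfrac\alpha2r_k\le a_k-r_k\le r_k. \tag{8}$$

Write

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad K_k=\begin{pmatrix}0&-a_k\\r_k&0\end{pmatrix},\qquad R(\phi)=e^{\phi J}.$$

**Lemma B.2** *Uniformly in $y$,*

$$A(y)=e^{\omega(J+K_{\tau-1})}\cdots e^{\omega(J+K_0)}+O(\omega).$$

*In particular, $A(y)$ and its inverse are $O(1)$.*

*Proof.* Let $\|\xi\|=1$. Write $(u,v)$ for the soft averages, $(U,V)$ for $\omega$ times the stiff averages, and $e=v-u$. With errors measured relative to the current size of the state, step $k$ of (6) gives

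$$V^+=V-\omega p_kz+O(\omega^2),\qquad V^+-U^+=r_k(V-U)+O(\omega),$$

$$v^+=v+p_k(\omega U^+-r_ke)+O(\omega^2),\qquad e^+=r_k^2e+\omega p_kU^++O(\omega^2).$$

Initially, $V-U=O(\omega)$ and $e=\omega V+O(\omega^2)$. Since $r_k\le1-\alpha$, both $e$ and $V-U$ remain $O(\omega)$ times the running maximum of the state. So does each increment of $(v,V)$. As $\omega\tau\le4$, the state stays $O(1)$.

It follows that $z=v+O(\omega)$, and that $e=\omega d_kV+O(\omega^2)$ after step $k$. Therefore, step $k$ applies $I+\omega(J+K_k)$ to $(v,V)$, with error $O(\omega^2)$. These errors sum to $O(\omega)$. The final step with $p=1$, the factor with $k=0$, and the passage between $(u,U)$ and $(v,V)$ each contribute $O(\omega)$. ∎

### B.3. Steering the Chain

We also use (7) with $m$ coordinates in place of $\tau$. A configuration is *flat* if its coordinates are all equal.

**Lemma B.3** *Let $y^*$ be a configuration whose distinct values differ by at least $1$, and suppose $\|y-y^*\|_\infty\le D$. Raise each constant block of $y^*$ by $D$ plus an independent uniform variable on $(0,1)$. The law of one step from $y$ dominates $e^{-Cm(D+1)}$ times the law of the result.*

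*Proof.* At the first index of a block, the required value of $G_k$ lies in $[0,2D+1+\log(1/\alpha)]$. Its density there is at least $e^{-C(D+1)}$. At every other index, $G_k\le0$ suffices. ∎

Put $\sigma=\sqrt n/\tau$ and $T_0=\tau^{15}$. The next lemma moves a whole group of coordinates at speed $\sigma$, at the probability cost of moving just one.

**Lemma B.4** *Let $n\le m<2n$ and $w\in\{0,\sigma\}$. For the $m$-coordinate chain started at $0$, there is an event of probability at least $e^{-3\sigma^2T_0}$ on which:*

1. *$y(T_0)$ is flat, and $y_k(t)=wt+O_n(\tau^{10})$ for all $k$ and $t\le T_0$.*
2. *The sum of $\sum_kr_k$ over any $\tau$ or fewer consecutive times below $T_0$ is $O_n(\tau^{2/3})$.*
3. *The average of $r_k(t)$ over $k<m$ and $t<T_0$ lies in $[c\sigma/\log^2n,\ C\sigma]$ if $w=\sigma$, and is $O_n(\tau^{-5})$ if $w=0$.*

*Proof.* Let $Q$ be the law under which $G_0$ is replaced by $G_0+w$ in the first $T_0-1$ steps. Put $\rho_k=e^{y_{k-1}-y_k}$ and

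$$q_k=\sum_{l<k}e^{y_l-y_k}=\rho_k(1+q_{k-1}).$$

For constants $c_l$, the variable $\max_l(c_l+G_l)-\log\sum_le^{c_l}$ is again a centered Gumbel variable. Also, $\sum_{l\le k}p_le^{y_l}=e^{y_k}(1+\alpha q_k)$. Under $Q$, we therefore have

$$y_k'=y_k+D_k+\tilde G_k,\qquad D_k=\log\big(1+\alpha q_k+(e^w-1)e^{y_0-y_k}\big), \tag{9}$$

where, for each $k$, the successive $\tilde G_k$ are independent centered Gumbel variables.

For $k\ge1$ and large $\tau$, $\log(1+\alpha q_k)\le D_k\le\log(1+q_k)$. We claim that

$$\tfrac\alpha2\sum_kr_k\ \le\ \sum_{k\ge1}D_k\ \le\ C\log^2n\sum_kr_k .$$

The lower bound follows from $q_k\ge\rho_k$. For the upper bound, call an index heavy if its $\rho$ is at least $\frac12$. If none of the $\lceil\log_2m\rceil$ indices preceding $k$ is heavy, then $q_{k-1}\le2$ and $D_k\le3\rho_k$. At most $2\lceil\log_2m\rceil\sum_l\rho_l$ indices remain, and each has $D_k\le\log m$. This proves the claim.

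Consider the $2m$ centered random walks formed from the $G_k$ and the $\tilde G_k$. By Bernstein's inequality and a union bound, the following event has $Q$-probability at least $\frac12$. Each walk changes by at most $\tau^{2/3}$ on every time interval of length at most $\tau$, and by at most $\tau^{10}$ on every time interval.

Unroll (7), using $\log p_k\le0$ and the ordering of the coordinates. This bounds $y_k(t')-y_k(t)$ by $w(t'-t)$ plus at most $m$ walk increments over subintervals of $[t,t']$. Also, $y_k(t)\ge y_0(t)\ge wt-\tau^{10}$. This proves the position bound.

By (9), each $D_k$ sums to $O_n(\tau^{2/3})$ over short intervals, and to $wT_0+O_n(\tau^{10})$ over all steps. With the claim, this gives (2) and (3) of the lemma, since the last time contributes at most $m$ to $\sum_kr_k$.

For one step, the likelihood ratio of $Q$ to the original law has second moment $e^{2w}/(2e^w-1)\le e^{2\sigma^2}$. By Cauchy–Schwarz, our event has original probability at least $\frac14e^{-2\sigma^2T_0}$. Lemma B.3 makes the final step flat at a further cost of $e^{-O_n(\tau^{10})}$. Since $\sigma^2T_0=n\tau^{13}$, the lemma follows. ∎

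Call a path conditioned on this event a *fast cycle* if $w=\sigma$, and a *slow cycle* if $w=0$. Let $\bar r$ and $\bar a$ be the expected averages of $r_k(t)$ and $a_k(t)$ over a fast cycle with $m=n$. The chain does not depend on $\omega$, so we may now define

$$\omega=\frac{\pi+\nu}{\tau},\qquad \nu=\frac\pi4(\bar a+\bar r). \tag{10}$$

### B.4. Resonance

Split the indices $0,\dots,\tau-1$ into two halves. Cut each half into consecutive groups of size $n$, letting its last group absorb the remainder.

Let $y^{[0]}=0$. Let $y^{[1]}$ be $0$ on the first half and $\sigma\tau^{20}$ on the second. For $b\in\{0,1\}$, a configuration is *near* $y^{[b]}$ if it is within $\tau^{17}$ of it in each coordinate, after a translation. It is *spaced* at $y^{[b]}$ if, in addition, every group is flat and group $g$ lies $g\tau^{16}$ above $y^{[b]}$, up to an error in $[0,1]$.

**Lemma B.5** *Start from a configuration spaced at $y^{[b]}$, and run $\tau^{20}+T_0$ steps. With probability at least $e^{-4\tau^{19}}$, the chain ends near $y^{[1-b]}$, and the product of the period matrices along the path has norm at least $e^{10\tau^{19}}$.*

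*Proof.* Call the second half fast if $b=0$, and the first half fast if $b=1$. The other half is slow.

*Step 1: a law for the groups.* For now, let the groups follow independent copies of (7). Group $g$ waits $U_g$ steps, runs $\tau^5$ cycles of its own kind, and then waits $T_0-U_g$ steps. In a waiting step, the group stays flat and moves by an amount in $[0,1]$. By Lemmas B.3 and B.4, for any offsets $U_g$ this program has probability at least

$$\exp\big(-3(\tau/n)\sigma^2\tau^{20}-C\tau^{16}\big)=\exp(-3\tau^{19}-C\tau^{16}).$$

Let $Q'$ be the law obtained by drawing the $U_g$ independently and uniformly from $\{0,\dots,T_0-1\}$, and then conditioning on the program for those offsets. The unconditioned law dominates $e^{-3\tau^{19}-C\tau^{16}}Q'$. Under $Q'$, the groups are independent. At each time in $[T_0,\tau^{20})$, each group is distributed as at a uniformly random time of its cycle.

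*Step 2: return to the true chain.* Under $Q'$, at time $t$ a fast group has moved $\sigma\min(t,\tau^{20})+O_n(\tau^{15})$, and a slow group has moved $O_n(\tau^{15})$. Thus, groups stay at least $\tau^{16}/2$ apart, and the final configuration is near $y^{[1-b]}$.

On such paths, the true chain differs only through the term $\log p_k$ at the first index of each group, where $p_k\ge1-e^{-\tau^{16}/2}$. The density of $\log p_k+G_k$ is at least $p_k$ times that of $G_k$. Hence, the true law dominates $\frac12e^{-3\tau^{19}-C\tau^{16}}Q'$. The corresponding changes in $r_k$ and $a_k$ are absorbed by the error in Lemma B.2.

*Step 3: concentration.* Fix a small $\eta>0$ depending only on $\alpha$. Cut $[T_0,\tau^{20})$ into windows of $s=\lfloor\eta/\bar r\rfloor$ periods. By Lemma B.4, $\tau\bar r\ge c\sqrt n/\log^2n$ and $\bar r\to0$. So $s\le\tau$ for large $n$, and $s\bar r\to\eta$. For one window, put

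$$Z=\omega\sum_{t,k}r_k(t),\qquad E=\omega\sum_{t,k}R(-\pi k/\tau)\,K_k(t)\,R(\pi k/\tau).$$

Before multiplication by $\omega$, each group contributes a term of size $O_n(\tau^{2/3})$ and expected size $O_n(1)$. The total variance is $O_n(\tau^{5/3})$. By Bernstein's inequality, a deviation of $\tau^{0.9}$ has probability at most $e^{-\tau^{0.1}}$ for large $\tau$. Hence, with $Q'$-probability at least $\frac12$, both $Z$ and $E$ are within $o(1)$ of their means in every window.

Let $\Sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then

$$K_k=-\tfrac{a_k+r_k}2J-\tfrac{a_k-r_k}2\Sigma,\qquad R(-\phi)\Sigma R(\phi)=\Sigma R(2\phi).$$

The integral of $R(2\phi)$ is $J$ over $[0,\pi/2]$ and $-J$ over $[\pi/2,\pi]$. Slow groups and the two enlarged groups contribute $o(1)$ to the means. A Riemann sum over the fast groups therefore gives

$$Z=O(\eta),\qquad E=-s\nu J\pm\chi\operatorname{diag}(1,-1)+o(1),\qquad \chi=\frac{s(\bar a-\bar r)}2 .$$

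The sign depends only on $b$. By (8), $\alpha s\bar r/4\le\chi\le\eta/2$.

*Step 4: growth.* Each factor in Lemma B.2 equals

$$R(\pi/\tau)\big(I+(\nu/\tau)J+\omega K_k+O(\omega^2)\big).$$

Move all rotations to the left, using $R(\pi)=-I$. Up to sign, the product over a window is

$$I+s\nu J+E+O(\eta^2+s\omega)=I\pm\chi\operatorname{diag}(1,-1)+O\Big(\eta^2+\frac{\eta\log^2n}{\sqrt n}\Big)+o(1).$$

Choose $\eta$ small, then $n$ large, then $\tau$ large, so that every entry of the error is at most $\chi/4$. Take the plus sign, the other case being symmetric. Each window preserves the cone $|\xi_1|\ge|\xi_2|$, and multiplies $|\xi_1|$ by at least $1+\chi/2$ on it.

Only $O(T_0)$ periods lie outside the windows, and their matrices have bounded inverses. The logarithm of the norm of the whole product is thus at least

$$c\,\bar r\tau^{20}-O(\tau^{15})\ \ge\ \frac{c'\sqrt n}{\log^2n}\,\tau^{19}-O(\tau^{15}),$$

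which exceeds $10\tau^{19}$ for large $n$. ∎

### B.5. Completing the Proof

We first turn growth in norm into growth of a given vector $\xi\ne0$. Suppose the chain is near $y^{[b]}$. By Lemma B.3, each of the following next configurations has probability at least $e^{-C\tau^{18}}$.

- All consecutive coordinates are at least $\tau$ apart, and the configuration is near $y^{[b]}$. By Lemma B.2, the period matrix is $-I+o(1)$.
- The configuration has the constant blocks of $y^{[b]}$, and is near it. Then $r_k=1-\alpha$ at all but two indices or fewer, and $d_k$ approaches $1/(2-\alpha)$ geometrically. The period matrix is $A_*+o(1)$, where

$$A_*=\exp\left(\pi\alpha\begin{pmatrix}0&1/(2-\alpha)\\-1&0\end{pmatrix}\right).$$

The matrix $A_*$ is conjugate to a rotation by $\pi\alpha/\sqrt{2-\alpha}\in(0,\pi)$, so it has no real eigenvector. Hence, every unit vector has inner product at least $c\|\xi\|$ in absolute value with $\xi$ or with $A_*\xi$. Apply this to the top right singular vector of any matrix $B$. For one of the two options, every resulting period matrix $A$ satisfies $\|BA\xi\|\ge\frac c2\|B\|\|\xi\|$.

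After either option, Lemma B.3 shows that the next step dominates $e^{-C\tau^{18}}$ times the *same* law on spaced configurations. Let $B$ be the ensuing product in Lemma B.5, and sum over the two options. With probability at least $e^{-4\tau^{19}-2C\tau^{18}}$, the chain ends near $y^{[1-b]}$, and $\|\xi\|$ is multiplied by at least $\frac c2e^{10\tau^{19}}$.

Starting from $y(0)=0$, do this for $b=0$ and then for $b=1$. The chain ends near $0$, so the final full iteration of Lemma B.1 has probability $e^{-O(\tau^{17})}$. We obtain a fixed number $H$ of iterations with the following property in the limit model. For every unit vector $\xi$, with probability more than $q=e^{-9\tau^{19}}$, iteration $H$ is full and the new vector $\xi^+$ has norm more than $K=e^{19\tau^{19}}$.

Now return to finite $N$. Choose $M\ge1$ strictly larger than $\sum_{k=0}^H|z^k|$ in (6), for all unit $\xi$ and all fractions. Consider any full iteration with $\|\xi\|=1$ and $\max_i|u_i|\le M$. For all large $N$, with probability at least $q$,

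$$\text{iteration }H\text{ is full},\qquad \|\xi^+\|>K,\qquad \sum_{k=0}^H|z^k|<M .$$

Otherwise, a sequence of counterexamples with convergent $\xi$ would contradict Lemma B.1, as the event is open. On this event, (3) gives $\max_i|u_i^+|\le2M\le M\|\xi^+\|$.

A full iteration restarts all jobs and deadlines, so we can rescale and repeat. With probability at least $q^j$, iteration $jH$ is full and $\|\xi\|\ge K^j$. At a full iteration, $x_i=P_i(2z-u_i)$ for all $i$, and this is an invertible linear function of $(u_i)$. Thus, $\mathbb E\Delta_{jH}$ is at least a positive constant times $(qK^2)^j$. Since $qK^2>1$, Theorem 4.3 follows. ∎

For Corollary 4.4, note that $\lambda_i^*=0$. The expression $\Gamma_T$ inside the expectation in (2) is therefore a positive definite quadratic form in the averaged deviations $\bar x_i$. Each $x_i^k$ is the difference of two consecutive partial sums of worker $i$'s iterates, and it enters the average within $2\tau$ iterations. Hence, $\Delta_k$ is at most a constant times $(k+2\tau)^2\sum_{T=k}^{k+2\tau}\Gamma_T$. Taking expectations proves the corollary. ∎

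## Appendix C. Proof of Theorem 4.5

Put $\theta=\varepsilon^{2/3}$, $h=\theta^{7/4}$ and $x^*=(-1,0)$. Each $f_i$ equals $\frac{\beta h}2\|x-x^*\|^2$ on a line through $x^*$, and $+\infty$ elsewhere. The line is horizontal for workers 1 and 2, and has angle $\theta$ for worker 3. Thus, $P_i$ is $1/(1+h)$ times the projection onto the direction of that line. Constants below are independent of $\theta$. A job is *late* if it lasts more than $1$, and *regular* otherwise.

Adding a vertical vector to $u_1,v_1$ and subtracting it from $u_2,v_2$ affects nothing else, so we work modulo this direction. Let $\xi=(X,Y)$, where $X$ is the first coordinate of $z$ and $Y$ is the second coordinate of $u_3$. The rest of the state is described by a vector $w$ consisting of:

- the first coordinates of all $u_i$ and $v_i$, minus $X$;
- the second coordinates of $z$ and of all $u_i-v_i$.

Initially, $\xi=(1,0)$ and $w=O(\theta)$. Each iteration is an $O(\theta)$ perturbation of its value at $\theta=h=0$, which fixes the plane $w=0$ pointwise.

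### C.1. The Remaining Coordinates Contract

We show that, at $\theta=h=0$, the vector $w$ decays geometrically. The decay is uniform over all schedules allowed by $\tau=2$, and also holds under round robin.

In the first coordinate, (3) is $v_i\leftarrow z$. Suppose that all six values lie in $[0,1]$. By symmetry, assume that $u_1\ge\frac12$ at worker 1's next service. Then $z\ge3^{-j-1}/2$ after $j$ further iterations. Once every worker has been served twice more, all six values are such values of $z$. So the range shrinks by a fixed factor in a bounded number of iterations.

In the second coordinate, $u_i-v_i$ is the value of $z$ at worker $i$'s last service. For $\tau=2$, let $m_k\in\{0,\frac13,\frac23\}$ be the fraction missing iteration $k$, so that $m_k+m_{k-1}\le1$. Once every worker has been served,

$$z^k-z^{k-1}=-(1-m_k-m_{k-1})z^{k-1}-m_{k-1}z^{k-2}.$$

Equivalently, $z^{k+1}=m_{k+1}z^k+m_k(z^k-z^{k-1})$. Combining the two forms,

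$$|z^{k+1}|\le\big(m_{k+1}+m_k(1-m_k)\big)\max_{0\le j\le2}|z^{k-j}|\le\tfrac89\max_{0\le j\le2}|z^{k-j}|.$$

Under round robin, $z^k=z^{k-1}-z^{k-3}/3$. The polynomial $3t^3-3t^2+1$ has exactly one real root, which lies in $(-\frac12,-\frac13)$. Its roots have product $-\frac13$, so all lie inside the unit circle.

Now let $\tau=2$ and let $\theta>0$ be small. Over a suitable fixed number of iterations,

$$\|w^+\|\le\tfrac12\|w\|+C\theta\|\xi\|,\qquad \|\xi^+-\xi\|\le C(\|w\|+\theta\|\xi\|).$$

By induction, on every schedule and at every iteration,

$$\|w\|=O(\theta)\|\xi\|,\quad\text{and}\quad \log\|\xi\|\text{ changes by }O(\theta). \tag{11}$$

### C.2. Periodic Schedules

A *round* serves each worker once, in a fixed sequence of batches. At $\theta=h=0$, its matrix has the semisimple eigenvalue $1$ on $w=0$, and all other eigenvalues lie inside the unit circle.

We use first-order perturbation theory (Kato, 1966, Ch. II). If $\Pi$ is the spectral projection of this eigenvalue, a perturbation $E$ moves the invariant plane by $O(\|E\|)$. The action on the new plane is $I+\Pi E\Pi+O(\|E\|^2)$. Here, $\Pi E\Pi$ is the steady drift per round of the unperturbed system when the perturbation is applied as a constant input.

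On $w=0$, the first-order perturbation adds $\theta(-Y,X)$ to $v_3$, and $(-hX,0)$ to every $v_i$, at each service. We compute the drift in each coordinate. Write $b_i$ for the input to worker $i$, and $z_i$ for the value it reads in a given round.

In the first coordinate, all values drift by a common amount $D$. When worker $i$ reads, $u_l$ equals $z_l+b_l-2D$ if $l$ is served strictly later in the round, and $z_l+b_l-D$ otherwise. Averaging over $i$ and $l$ gives $D=\bar b/(1+a)$. Here, $a$ is the fraction of the nine pairs $(i,l)$ with $l$ strictly later than $i$.

In the second coordinate, worker $i$ drifts by $D_i=b_i-z_i$, with $b_1=b_2=0$. Moreover, $\sum_iD_i=0$, and each batch changes $z$ by one third of the sum of its $D_i$. Solving gives $D_3=gb_3$, with $g$ as follows.

| Round | $a$ | $g$ | $s^2=3(1+a)g$ |
|---|---|---|---|
| all together | $0$ | $2/3$ | $2$ |
| a pair, and worker 3 alone | $2/9$ | $6/11$ | $2$ |
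| a pair, and worker 1 or 2 alone | $2/9$ | $7/11$ | $7/3$ |
| round robin, in any order | $1/3$ | $21/37$ | $84/37$ |

On the invariant plane, one round therefore acts as

$$X^+=X-\frac{\theta Y/3+hX}{1+a},\qquad Y^+=Y+g\theta X,$$

up to $O(\theta^2)\|\xi\|$. Since $h/\theta=\theta^{3/4}$, the round matrix has a left eigenvector of the form

$$\zeta=sX+\mathrm iY+O(\theta^{3/4}\|\xi\|+\|w\|). \tag{12}$$

Each round multiplies $\zeta$ by a number of modulus $e^{-\Theta(h)}$ and argument $\Theta(\theta)$. Apart from this number and its conjugate, the eigenvalues stay uniformly inside the unit circle. This proves the case $\tau=1$.

### C.3. Convergence for $\tau\ge7$

Without the delay condition, each other worker finishes at most three jobs during any one job. So no worker misses more than six consecutive iterations, and the condition never binds. Almost surely, every worker eventually has a late job, after which no ties occur. From then on, each iteration starts one job, which is late with probability $\varepsilon$.

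The numbers of iterations between successive late starts are independent geometric variables of mean $1/\varepsilon$. A stretch of $j$ such iterations consists of a bounded number of iterations followed by complete round-robin rounds.

Use the norm $|sX+\mathrm iY|+C_0\|w\|$, with $s^2=84/37$. For a large constant $C_0$, (12) shows that $|\zeta|$ after the bounded part is at most $1+O(\theta^{3/4})$ times the initial norm. If $j\ge\theta^{-1/4}$, the component outside the invariant plane is negligible at the end of the stretch. The stretch then has operator norm at most $(1+O(\theta^{3/4}))e^{-chj}$. Every stretch has operator norm $O(1)$. In all cases, its log norm is at most

$$-chj+O(\theta^{3/4})+C\,\mathbf 1\{j<\theta^{-1/4}\}.$$

The mean of this bound is $-c\theta^{1/4}+O(\theta^{3/4})<0$. The strong law of large numbers proves almost sure linear convergence.

### C.4. Divergence for $\tau=2$

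Starting from a full iteration, iterations remain full until a late job starts. An *excursion* consists of this synchronous stretch, followed by a second part that ends at the next full iteration. Excursions are independent and identically distributed, and their two parts are independent. Let $\Lambda$ be the number of iterations in one excursion.

Suppose that a job of duration more than $2$ starts, while all other running jobs and those started at the next iteration are regular. The late worker misses that iteration. The master then waits for it, and the others finish in the meantime, so a full iteration follows. From any state, this pattern occurs within six iterations with probability at least $c\varepsilon$. Hence, $\mathbb E\Lambda^2=O(\varepsilon^{-2})$.

Call an excursion *simple* if no two of its late jobs start in the same or consecutive iterations. The expected number of late jobs is at most $3\varepsilon\,\mathbb E\Lambda=O(1)$. So an excursion is simple with probability $1-O(\varepsilon)$.

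In the second part of a simple excursion, the batches alternate between a fixed pair and the worker that was first late, until the final full iteration. Indeed, each batch contains everyone missing from the previous batch. If both jobs of the pair are regular, they finish together. If one is late, the third worker has an earlier regular job, and finishes before both.

Let $\hat\xi=(\sqrt2X,Y)$, and let $R$ denote rotation as before. By (11) and (12), a simple excursion satisfies

$$\log\|\hat\xi^+\|=\log\|D^{-1}R(\psi)DR(\phi)\hat\xi\|+O(\theta^{3/4}+h\Lambda).$$

Here, $\phi$ and $\psi$ are the total angles of the synchronous and alternating rounds, and $D=\operatorname{diag}(s/\sqrt2,1)$ uses the value of $s$ for the alternating round. The error has mean $O(\theta^{1/4})$. By (11) and Cauchy–Schwarz, non-simple excursions contribute $O(\theta\varepsilon^{-1/2})=O(\theta^{1/4})$ to the mean change of $\log\|\hat\xi\|$.

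The angle $\phi$ is a geometric variable of mean $\Theta(1/\varepsilon)$ times an angle of size $\Theta(\theta)$. Each of its fixed nonzero Fourier coefficients is $O(\varepsilon/\theta)$. So, modulo $2\pi$, it tends to the uniform law as $\theta\to0$.

For a matrix $A$ with singular values $t$ and $1/t$, and a unit vector $e$,

$$\frac1{2\pi}\int_0^{2\pi}\log\|AR(\phi)e\|\,d\phi=\log\frac{t+1/t}2 .$$

Our integrands form an equicontinuous family, so the convergence to this average is uniform. For $A=D^{-1}R(\psi)D$, the average is zero when $s^2=2$. When $s^2=7/3$, it equals

$$\tfrac12\log\Big(1+\frac{\sin^2\psi}{168}\Big).$$

Consider the simple excursions whose first late job belongs to worker 1 or 2 and lasts less than $2$, and whose second late job lasts more than $2$. Their probability tends to $1/6$. On them, $s^2=7/3$, and the number of alternating rounds is geometric of mean $\Theta(1/\varepsilon)$, up to a bounded shift. So $\psi$ also tends to the uniform law.

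Hence, for small $\theta$, the conditional mean increase of $\log\|\hat\xi\|$ per excursion is at least a positive constant, whatever the current state. The increments are $O(\theta\Lambda)$, so their second moments are bounded. The martingale strong law, together with $\mathbb E\Lambda<\infty$, shows that $\|\xi\|$ grows exponentially almost surely.

Finally, (3) bounds the state after iteration $k$ by a constant times $1+\sum_{j\le k}\|z^j\|$. The deviation of $z^k$ from $x^*$ therefore grows exponentially along a subsequence. ∎
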